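# Inferences and Explanations in Propositional and Bounded-Arity Probabilistic Logic Programs: A Short Complexity Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cozman and Mauá classified the complexity of inference, most probable explanation (MPE) and maximum a posteriori (MAP) for six classes of probabilistic logic programs, in the propositional and bounded-arity cases. We give a short, uniform proof of this classification. As in their definition of the credal semantics, programs are consistent and each model determines its total choice. The arity bound is any constant of at least three. Membership follows from one formula for lower expectations, and hardness from one family of programs shared by the three problems. One entry needs a correction: MPE for definite programs of bounded arity is $\Sigma_2^P$-complete with arbitrary evidence, but $\mathsf{NP}$-complete with positive evidence.

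## 1 Introduction

This paper gives a simpler proof of the complexity classification of probabilistic logic programs due to Cozman and Mauá [7]. Such a program attaches independent probabilities to some of its facts [19]. One may ask for a conditional probability (inference), for a likely interpretation (MPE), or for a likely assignment to selected atoms (MAP).

Table 1 displays the classification. It concerns consistent programs whose models determine their total choices (Section 3). We prove all 36 entries, including those that [7] imports from earlier papers. The entry marked † is claimed in [7] for positive evidence, and in that form it is false unless $\mathsf{NP}=\Sigma_2^P$. We settle it both with and without that restriction.

| Class | Prop. inference | Prop. MPE | Prop. MAP | Bounded inference | Bounded MPE | Bounded MAP |
|---|---|---|---|---|---|---|
| Acyclic normal | $\mathsf{PP}$ | $\mathsf{NP}$ | $\mathsf{NP^{PP}}$ | $\mathsf{PP^{NP}}$ | $\Sigma_2^P$ | $\mathsf{NP^{PP}}$ |
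| Definite | $\mathsf{PP}$ | $\mathsf{NP}$ | $\mathsf{NP^{PP}}$ | $\mathsf{PP^{NP}}$ | $\Sigma_2^P$ † | $\mathsf{NP^{PP}}$ |
| Stratified normal | $\mathsf{PP}$ | $\mathsf{NP}$ | $\mathsf{NP^{PP}}$ | $\mathsf{PP^{NP}}$ | $\Sigma_2^P$ | $\mathsf{NP^{PP}}$ |
| Normal, credal | $\mathsf{PP^{NP}}$ | $\Sigma_2^P$ | $\mathsf{NP^{PP}}$ | $\mathsf{PP}^{\Sigma_2^P}$ | $\Sigma_3^P$ | $\mathsf{NP^{PP}}$ |
| Normal, well-founded | $\mathsf{PP}$ | $\mathsf{NP}$ | $\mathsf{NP^{PP}}$ | $\mathsf{PP^{NP}}$ | $\Sigma_2^P$ | $\mathsf{NP^{PP}}$ |
| Disjunctive, credal | $\mathsf{PP}^{\Sigma_2^P}$ | $\Sigma_3^P$ | $\mathsf{NP^{PP}}$ | $\mathsf{PP}^{\Sigma_3^P}$ | $\Sigma_4^P$ | $\mathsf{NP^{PP}}$ |

**Table 1.** Completeness under many-one reductions, for propositional programs and for any fixed arity bound of at least three. The definite row is unchanged when the input literals are positive, except that † becomes $\mathsf{NP}$.

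The proof in [7] is divided into eight theorems and relies on earlier work on inference, developed in [8]. It uses conditioning formulas for Choquet capacities, complexity results for answer set programming [10], hardness results for Bayesian networks with and without negation, and a counting identity for monotone formulas [14]. We assume none of these results. Three observations remove most of the case analysis.

1. Conditional inference, including its convention on evidence of probability zero, asks for the sign of a single sum.
2. A two-rule switch makes a quantified formula true exactly when a program has a unique stable model. Thus inference and MPE can share a reduction.
3. Two rare facts and one positive observation simulate a random bit together with its complement. Thus one acyclic definite construction serves four rows, and a small extension serves every MAP entry.

Our comparisons refer to the arguments printed in [7, 8]. Later work extends the classification to aggregates [18] and weak constraints [1], which we do not treat.

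Sections 2 and 3 fix the definitions and list the classical facts we use. Section 4 contains the proof, and Section 5 concludes.

## 2 Background

A *program* is a finite set of function-free rules

$$A_1\vee\dots\vee A_h \leftarrow B_1,\dots,B_m,\ \mathbf{not}\ B_{m+1},\dots,\mathbf{not}\ B_l \qquad (h\ge 1).$$

It is *normal* if always $h=1$, *definite* if it is normal and has no negation, and *propositional* if it has no logical variables. Draw an arc from each body atom to each head atom of every ground instance of a rule. A normal program is *acyclic* if this graph has no cycle, and *stratified* if no cycle uses an arc arising from a negation.

An *interpretation* $I$ is a subset of the Herbrand base, listing the true atoms. We also regard a set of atoms as a set of facts. The *reduct* $\mathbf P^I$ is obtained by grounding $\mathbf P$, deleting each rule containing $\mathbf{not}\ B$ with $B\in I$, and erasing the remaining negative literals. We call $I$ *stable* if it is an inclusion-minimal model of $\mathbf P^I$. Every atom in a minimal model of a negation-free ground program occurs in some head, since otherwise it could be removed.

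A definite program $\mathbf P$ has a least model $\mathrm{lm}(\mathbf P)$, computed by forward chaining. For normal $\mathbf P$, put $\Lambda(I)=\mathrm{lm}(\mathbf P^I)$. Then $\Lambda\circ\Lambda$ is monotone. The *well-founded model* makes the atoms in its least fixpoint true, those outside its greatest fixpoint false, and the others undefined [2]. For stratified programs, which include acyclic and definite ones, this model is two-valued and is the only stable model [23].

We write $\Sigma_0^P=\mathsf P$ and $\Sigma_{k+1}^P=\mathsf{NP}^{\Sigma_k^P}$. A *$\Sigma_k$ formula* $\psi(X)$ is a Boolean circuit preceded by $k$ alternating quantifier blocks, the first existential, with free inputs $X$. In a *$\Pi_k$ formula* the first block is universal. Circuits consist of binary NAND gates. Let $\#\psi$ be the number of assignments to $X$ that satisfy $\psi$. We use four classical facts, for each fixed $k\ge0$.

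- **(F1)** Deciding whether $\#\psi>0$, for a $\Pi_k$ formula $\psi$, is $\Sigma_{k+1}^P$-complete [20, 26].
- **(F2)** Deciding whether $\#\psi>K$, given $\psi$ and an integer $0\le K\le 2^{|X|}$, is $\mathsf{PP}^{\Sigma_k^P}$-complete, both for $\Sigma_k$ and for $\Pi_k$ formulas [22, 24].
- **(F3)** Given a circuit $C(X',X'')$, deciding whether some assignment to $X'$ makes $C$ true for more than half of the assignments to $X''$ is $\mathsf{NP^{PP}}$-complete [16].
- **(F4)** $\mathsf{PP}^{\Sigma_k^P}\subseteq\mathsf{P^{PP}}$ (Toda's theorem [21]).

By padding, we take all blocks of variables to be nonempty.

## 3 Probabilistic logic programming

A *probabilistic program* consists of a program $\mathbf P$ and probabilistic facts $\alpha::A$, with rational $\alpha\in[0,1]$. A *total choice* $\theta$ is a subset of the ground probabilistic facts. Its probability $w(\theta)$ is obtained by keeping each fact independently with its stated probability. Choices of probability zero are ignored.

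Under the *credal semantics* [17], the models of $\theta$ are the stable models of $\mathbf P\cup\theta$. Under the *well-founded semantics* [15], its only model is the well-founded one. In that case interpretations may be three-valued, and $\neg A$ holds when $A$ is false.

A model *agrees* with $\theta$ if the probabilistic facts true in it are exactly those in $\theta$. Let $\Gamma(\theta)$ be the set of models of $\theta$ that agree with $\theta$. Input programs are promised to be *consistent*, meaning that every $\Gamma(\theta)$ is nonempty. A *probability model* $\mathbb P$ distributes each mass $w(\theta)$ arbitrarily over $\Gamma(\theta)$.

Agreement and consistency are part of the definition of the credal semantics in [7], and we use them for both semantics. Agreement is automatic under the usual condition that probabilistic facts are distinct and match no rule head. Our upper bounds use it only for MPE, where it is needed (see the end of Section 4).

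The probability models form a compact set. We write $\underline{\mathbb P}$ for the infimum of a probability over this set. For a conditional probability, the infimum ranges over models giving the condition positive probability. To minimize an expectation, one puts each mass $w(\theta)$ on a minimizing member of $\Gamma(\theta)$. Hence, for every real function $f$ on interpretations,

$$\min_{\mathbb P}\ \mathbb E_{\mathbb P}[f]=\sum_\theta w(\theta)\min_{I\in\Gamma(\theta)}f(I). \tag{1}$$

## 4 Complexity results

Each problem receives a probabilistic program, a consistent set $\mathbf E$ of ground literals (the *evidence*), and a rational $\gamma\in[0,1]$.

- **Inference.** Given also a consistent set $\mathbf Q$ of ground literals, is $\underline{\mathbb P}(\mathbf Q\mid\mathbf E)>\gamma$?
- **MPE.** Is $\underline{\mathbb P}(I)>\gamma$ for some interpretation $I$ satisfying $\mathbf E$?
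- **MAP.** Given also a set $\mathbf M$ of ground atoms, is $\underline{\mathbb P}(\mathbf Q\mid\mathbf E)>\gamma$ for some truth assignment $\mathbf Q$ to $\mathbf M$?

As in [7], inference and MAP reject when $\underline{\mathbb P}(\mathbf E)=0$. An instance is *positive* if its input literals are all atoms. This does not restrict the assignment sought by MAP.

Put $b=0$ for propositional programs, and $b=1$ for programs with a fixed arity bound of at least three. In both cases there are polynomially many ground atoms to consider. Put $s=1$ for the normal credal row, $s=2$ for the disjunctive row, and $s=0$ for the other four rows. The *level* of a class is $k=s+b$. Table 1 then reads as follows.

**Theorem 1.** *For consistent programs in a class of level $k$, with the semantics of Section 3, inference is $\mathsf{PP}^{\Sigma_k^P}$-complete, MPE is $\Sigma_{k+1}^P$-complete, and MAP is $\mathsf{NP^{PP}}$-complete. The same holds for positive instances with definite programs, except that bounded-arity MPE is then $\mathsf{NP}$-complete.*

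Theorem 2 proves membership, and Theorems 3 and 4 prove hardness. We begin with the cost of examining one total choice. These bounds are known [8, 10], and they have a short common proof.

**Lemma 1.** *Given a program of level $k$, a total choice $\theta$, and a property of interpretations specified by a circuit, one can decide in $\mathsf P^{\Sigma_k^P}$ whether some member of $\Gamma(\theta)$ has the property.*

*Proof.* Let $\mathbf R=\mathbf P\cup\theta$, and make agreement with $\theta$ part of the property. Given interpretations $I,J$ and an atom $A$, consider two questions. Does $J$ violate a rule of $\mathbf R^I$? Does $\mathbf R^I$ have a rule with head $A$ and body contained in $J$?

Both questions are in $\Sigma_b^P$: scan the rules if $b=0$, and guess a rule and a substitution if $b=1$. In particular, for normal $\mathbf R$, forward chaining computes $\Lambda(I)=\mathrm{lm}(\mathbf R^I)$ in polynomial time with a $\Sigma_b^P$ oracle.

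If $s=0$, compute the well-founded model with polynomially many evaluations of $\Lambda$, and test the property. If $s=1$, guess $I$ with the property and check $I=\Lambda(I)$. This is in $\Sigma_{b+1}^P$. If $s=2$, guess $I$ with the property, check that it satisfies $\mathbf R^I$, and use a $\Sigma_{b+1}^P$ oracle to check that no proper subset does. This is in $\Sigma_{b+2}^P$. $\square$

The next proof combines the linearization behind Walley's generalized Bayes rule [25] with the standard description of $\mathsf{PP}$ by differences of path counts [12].

**Theorem 2.** *All membership claims of Theorem 1 hold.*

*Proof. Inference.* Let $f=1_{\mathbf E}\cdot(1_{\mathbf Q}-\gamma)$, so that

$$\mathbb E_{\mathbb P}[f]=\mathbb P(\mathbf Q,\mathbf E)-\gamma\,\mathbb P(\mathbf E).$$

This is positive exactly when $\mathbb P(\mathbf E)>0$ and $\mathbb P(\mathbf Q\mid\mathbf E)>\gamma$. By compactness, the instance should be accepted exactly when this holds for every $\mathbb P$, that is, when the sum in (1) is positive.

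Let $D$ be the product of the denominators of $\gamma$ and of the probabilities of all ground probabilistic facts. Then

$$g(\theta)=D\,w(\theta)\min_{I\in\Gamma(\theta)}f(I)$$

is an integer in $[-D,D]$, taken to be $0$ if $w(\theta)=0$. Since $f$ takes at most three values, Lemma 1 computes $g(\theta)$ in polynomial time with a $\Sigma_k^P$ oracle.

Let $B$ be the least power of two with $B\ge D$. Guess $\theta$ and an integer $j\in(-B,B]$, and accept if $j\le g(\theta)$. The number of accepting paths minus the number of rejecting paths is $2\sum_\theta g(\theta)$. So inference is in $\mathsf{PP}^{\Sigma_k^P}$.

*MAP.* Guess $\mathbf Q$ and solve the resulting inference problem, which is in $\mathsf{P^{PP}}$ by (F4).

*MPE.* An interpretation $I$ agrees with only one total choice $\theta$. By (1),

$$\underline{\mathbb P}(I)=\begin{cases}w(\theta)&\text{if }\Gamma(\theta)=\{I\},\\0&\text{otherwise.}\end{cases}\tag{2}$$

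Guess $I$ satisfying $\mathbf E$ and check $w(\theta)>\gamma$. Then use Lemma 1 to check that the nonempty set $\Gamma(\theta)$ has no member other than $I$. This is in $\Sigma_{k+1}^P$.

*Positive MPE for definite programs.* By (2), the question is whether some $\theta$ has $w(\theta)>\gamma$ and $\mathbf E\subseteq\mathrm{lm}(\mathbf P\cup\theta)$. Guess $\theta$ and a derivation of $\mathbf E$. A derivation is a list of ground rules of $\mathbf P\cup\theta$ with distinct heads, in which every body atom is an earlier head and every atom of $\mathbf E$ is a head. It has polynomial size and can be checked in polynomial time. So the problem is in $\mathsf{NP}$. $\square$

The last paragraph gives the correction to [7, Theorem 2]. The certificate does not have to show that any atom is false. A related situation occurs for monotone queries to probabilistic databases [5].

We turn to hardness. For each Boolean variable $u$, introduce two *$u$-atoms* $u(0)$ and $u(1)$. For an assignment $\mathbf u$, let $[\mathbf u]$ consist of the atoms $u(i)$ such that $\mathbf u$ gives $u$ the value $i$. The following encodings are standard. The first is double-rail evaluation [13], and the second places an existential test in one long rule [3, 6, 10].

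**Lemma 2.** *Let $b\in\{0,1\}$. From a $\Sigma_b$ formula $\varphi(U)$ one can construct in polynomial time an acyclic definite program $\mathbf T$, with no $U$-atom in a head, such that for every assignment $\mathbf u$,*

$$t\in\mathrm{lm}(\mathbf T\cup[\mathbf u])\iff\varphi(\mathbf u).$$

*The program has arity at most three, and is propositional if $b=0$.*

*Proof.* Let $o$ be the output wire of the circuit. If $b=0$, take $t\leftarrow o(1)$ and, for each gate $g$ with input wires $h,h'$, the rules

$$g(1-ij)\leftarrow h(i),h'(j)\qquad(i,j\in\{0,1\}).$$

By induction along the circuit, $g(i)$ is derived exactly when $g$ has value $i$.

If $b=1$, take the four facts $\mathit{nand}(i,j,1-ij)$. Give each wire $h$ a logical variable $W_h$, except that $W_o$ is the constant $1$. Add one rule with head $t$. Its body contains $u(W_u)$ for each $u\in U$, and $\mathit{nand}(W_h,W_{h'},W_g)$ for each gate $g$ with inputs $h,h'$. A substitution satisfies this body exactly when it describes an accepting evaluation of the circuit whose free inputs are $\mathbf u$. $\square$

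Call a program $\mathbf R$ *admissible* for $X$ if no $X$-atom occurs in a head and $\mathbf R\cup\theta$ has a stable model for every set $\theta$ of $X$-atoms. An admissible program $\mathbf R$ and a literal $L$ *represent* $\psi(X)$ if, for every assignment $\mathbf x$:

- when $\psi(\mathbf x)$ is true, $\mathbf R\cup[\mathbf x]$ has exactly one stable model, and this model satisfies $L$;
- when $\psi(\mathbf x)$ is false, some stable model of $\mathbf R\cup[\mathbf x]$ violates $L$.

Uniqueness matters because of (2). If universal variables are guessed freely, as in the sketch of [7, Theorem 3], every total choice has several stable models and every interpretation has lower probability zero. We instead provide one default model, and allow other models only for counterexamples. The idea comes from the $\mathsf{coNP}$-hardness of unique satisfiability [4]. For $s=2$ we combine it with the saturation technique of Eiter and Gottlob [11].

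**Lemma 3.** *For each class of level $k=s+b$, one can construct in polynomial time a representation of any $\Pi_k$ formula by a program in that class. If $s=0$, the program is acyclic and definite, and any $\Sigma_k$ formula also has such a representation with $L$ an atom.*

*Proof.* If $s=0$, apply Lemma 2 to a $\Sigma_b$ formula $\varphi$. Then $(\mathbf T,t)$ represents $\varphi$ and $(\mathbf T,\neg t)$ represents $\neg\varphi$.

Otherwise, write the given $\Pi_k$ formula as

$$\psi(X)=\forall Y\,\varphi(X,Y)\quad(s=1),\qquad \psi(X)=\forall Y\,\exists Z\,\neg\varphi(X,Y,Z)\quad(s=2),$$

where $\varphi$ is a $\Sigma_b$ formula. Let $\mathbf T$ be its program from Lemma 2. Take fresh atoms $q,r$ and put $L=q$. The program $\mathbf R$ consists of $\mathbf T$ and the following rules, for $y\in Y$, $z\in Z$ and $i\in\{0,1\}$:

$$\begin{array}{llll}
\text{both cases:}& q\leftarrow\mathbf{not}\ r, & r\leftarrow\mathbf{not}\ q, & y(i)\leftarrow r,\ \mathbf{not}\ y(1-i);\\[2pt]
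s=1:& q\leftarrow t;\\[2pt]
s=2:& q\leftarrow\mathbf{not}\ t, & z(0)\vee z(1)\leftarrow r, & z(i)\leftarrow t.
\end{array}$$

It suffices to prove two claims.

*Claim 1: for every set $\theta$ of $X$-atoms, exactly one stable model of $\mathbf R\cup\theta$ contains $q$.*

Such a model omits $r$, because its reduct has no rule for $r$. Now let $I$ be any interpretation containing $q$ and omitting $r$. Its reduct has the fact $q$ and no rule for $r$. We may therefore delete the other rules for $q$, and all rules with $r$ in the body, without changing the minimal models. What remains is a definite program independent of $I$. Its least model contains $q$ and omits $r$, so it is the unique stable model containing $q$.

*Claim 2: $\mathbf R\cup[\mathbf x]$ has a stable model without $q$ exactly when $\psi(\mathbf x)$ is false.*

Such a model contains $r$. It therefore contains at least one of $y(0),y(1)$ for each $y$. It cannot contain both, since its reduct would then have no rule for either. So its $Y$-atoms form $[\mathbf y]$ for some assignment $\mathbf y$. If $s=2$, it also contains $t$.

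Fix $\mathbf y$, and call an interpretation a *candidate* if it omits $q$, contains $r$, has $Y$-atoms $[\mathbf y]$, and contains $t$ when $s=2$. Put

$$\mathbf H=\mathbf T\cup[\mathbf x]\cup[\mathbf y]\cup\{r\}.$$

Let $\mathbf G$ be $\mathbf H$ together with $q\leftarrow t$ if $s=1$, or with the rules for the $Z$-atoms if $s=2$. The reduct for any candidate has the same models as $\mathbf G$. Every minimal model of $\mathbf G$ contains $r$ and has $Y$-atoms $[\mathbf y]$.

For $s=1$, a stable candidate thus exists exactly when $q\notin\mathrm{lm}(\mathbf G)$. By Lemma 2, this means that $\varphi(\mathbf x,\mathbf y)$ is false.

For $s=2$, the atom $q$ does not occur in $\mathbf G$. So a stable candidate exists exactly when some minimal model of $\mathbf G$ contains $t$. Put $J_{\mathbf z}=\mathrm{lm}(\mathbf H\cup[\mathbf z])$. Every model of $\mathbf G$ includes some $J_{\mathbf z}$.

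- Suppose $\varphi(\mathbf x,\mathbf y,\mathbf z)$ holds for all $\mathbf z$. Then every model of $\mathbf G$ contains $t$. A minimal model exists because the Herbrand base is a finite model.
- Suppose it fails for some $\mathbf z$. Then $J_{\mathbf z}$ omits $t$ and is a model of $\mathbf G$. A model containing $t$ contains all $Z$-atoms, so it properly includes $J_{\mathbf z}$ and is not minimal.

For both values of $s$, a stable candidate exists exactly when $\mathbf y$ is a counterexample to $\psi(\mathbf x)$. $\square$

It remains to generate $[\mathbf x]$ at random without using negation. Let $\mathbf R$ be admissible for $X$, let $n=|X|$, and put $\varepsilon=6^{-n}$. For each $x\in X$ take a fresh atom $e_x$ and add

$$\varepsilon::x(0),\qquad\varepsilon::x(1),\qquad e_x\leftarrow x(0),\qquad e_x\leftarrow x(1).\tag{3}$$

Let $\mathbf E_0=\{e_x:x\in X\}$. Pairs of variables replace negation in [7, 14] as well, and extreme probabilities serve a related purpose for Bayesian networks in [9]. Here they ensure that, given $\mathbf E_0$, all unwanted choices together weigh less than a single choice $[\mathbf x]$. Define

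$$\pi=\big(\varepsilon(2-\varepsilon)\big)^n,\qquad p=\Big(\frac{1-\varepsilon}{2-\varepsilon}\Big)^n,\qquad\delta=1-2^np.$$

These rationals are computable in polynomial time. For a set $\mathbf Q$ of literals, let $N(\mathbf Q)$ count the assignments $\mathbf x$ for which $\mathbf Q$ holds throughout $\Gamma([\mathbf x])$.

**Lemma 4.** *An admissible program extended by (3) is consistent, and $\underline{\mathbb P}(\mathbf E_0)=\pi>0$. Moreover:*

*(a) For each integer $0\le K\le2^n$, we have $\underline{\mathbb P}(\mathbf Q\mid\mathbf E_0)>Kp+\delta$ if and only if $N(\mathbf Q)>K$.*

*(b) An interpretation $I$ satisfies $\mathbf E_0$ and has $\underline{\mathbb P}(I)>\delta\pi$ if and only if $\Gamma([\mathbf x])=\{I\}$ for some $\mathbf x$.*

*Proof.* The new rules merely extend each stable model of $\mathbf R\cup\theta$ by those $e_x$ for which $\theta$ meets $\{x(0),x(1)\}$. Admissibility thus gives agreement and consistency. The evidence $\mathbf E_0$ holds exactly when $\theta$ meets every pair, which has probability $\pi$ in every probability model.

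Given $\mathbf E_0$, the pairs remain independent. Each singleton has probability $(1-\varepsilon)/(2-\varepsilon)\ge1/3$, and the full pair has probability $\varepsilon/(2-\varepsilon)\le\varepsilon$. So each choice $[\mathbf x]$ has conditional probability $p$. The other choices have total conditional probability

$$\delta\le n\varepsilon<3^{-n}\le p.$$

By (1),

$$N(\mathbf Q)\,p\ \le\ \underline{\mathbb P}(\mathbf Q\mid\mathbf E_0)\ \le\ N(\mathbf Q)\,p+\delta,$$

which gives (a). Each $[\mathbf x]$ has weight $p\pi>\delta\pi$, while any other choice meeting every pair has weight at most $\delta\pi$. Together with (2), this gives (b). $\square$

All these thresholds lie in $[0,1]$. Adding (3) keeps a program in its class, and on acyclic programs the two semantics coincide. The reductions are now short.

**Theorem 3.** *All hardness claims of Theorem 1 for inference and MPE hold.*

*Proof.* Represent a $\Pi_k$ formula $\psi$ by $(\mathbf R,L)$ using Lemma 3, and add (3). Then $N(\{L\})=\#\psi$. By Lemma 4(a), inference with query $\{L\}$, evidence $\mathbf E_0$ and threshold $Kp+\delta$ decides whether $\#\psi>K$. By Lemma 4(b), MPE with evidence $\mathbf E_0\cup\{L\}$ and threshold $\delta\pi$ decides whether $\#\psi>0$. Apply (F2) and (F1).

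For positive instances with definite programs, start instead from a $\Sigma_b$ formula, so that $L$ is an atom. The first reduction gives $\mathsf{PP}^{\Sigma_b^P}$-hardness. The second gives $\mathsf{NP}$-hardness already for $b=0$. $\square$

The programs in the last reduction belong to every class in Table 1.

**Theorem 4.** *MAP is $\mathsf{NP^{PP}}$-hard for acyclic definite propositional programs with positive evidence.*

*Proof.* Take $C(X',X'')$ as in (F3), and put $X=X'\cup X''$ and $K=2^{|X''|-1}\ge1$. Start with the program of Lemma 2 for $C$. For each $x\in X''$, take a fresh atom $d_x$ and add

$$d_x\leftarrow x(1),\qquad d_x\leftarrow t.$$

Then add (3). Use evidence $\mathbf E_0$, threshold $Kp+\delta$, and

$$\mathbf M=\{x(1):x\in X'\}\cup\{d_x:x\in X''\}\cup\{t\}.$$

By Lemma 4(a), the instance is accepted exactly when $N(\mathbf Q)>K$ for some assignment $\mathbf Q$ to $\mathbf M$. There are three cases.

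- If $\mathbf Q$ makes $t$ false, each $d_x$ copies $x(1)$. So $\mathbf Q$ determines $\mathbf x$, and $N(\mathbf Q)\le1\le K$.
- If $\mathbf Q$ makes $t$ true and some $d_x$ false, then $N(\mathbf Q)=0$.
- The remaining $\mathbf Q$ correspond to the assignments $\mathbf x'$ to $X'$. For these, $N(\mathbf Q)$ counts the $\mathbf x''$ satisfying $C(\mathbf x',\mathbf x'')$.

Thus MAP decides the problem in (F3). $\square$

This completes the proof of Theorem 1.

*Remark.* The MPE bounds cannot all survive without agreement, unless $\mathsf{PP}=\mathsf{NP}$. Take the program of Lemma 2 for a circuit $C(X)$, extended by (3). Add a fresh atom $a$, a rule deriving $a$ from $t$ and all the $e_x$, and rules $A\leftarrow a$ for every other atom $A$. The only model containing $a$ is now the full interpretation. If agreement is dropped, its probability equals $\mathbb P(t,\mathbf E_0)$ in the original program. By Lemma 4(a), MPE with evidence $\{a\}$ and threshold $(Kp+\delta)\pi$ then decides whether $\#C>K$. So it would be $\mathsf{PP}$-hard for definite propositional programs.

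## 5 Conclusion

Under the conventions of Section 3, Table 1 is governed by the level $k=s+b$. A $\Sigma_k^P$ oracle suffices to examine one total choice. Conversely, programs of level $k$ represent every $\Pi_k$ formula, with a unique model whenever the formula is true. Counting total choices gives the inference columns, and guessing one gives the MPE columns. Toda's theorem and a single reduction give every MAP entry.

The one exception is MPE for definite programs of bounded arity with positive evidence. There a total choice and a derivation of the evidence form a certificate, and the problem is $\mathsf{NP}$-complete.
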